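\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bdelta}{\mathbf{\Delta}}
\newcommand{\tdelta}{\widetilde{\mathbf{\Delta}}}
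\newcommand{\bsigma}{\mathbf{\Sigma}}
\newcommand{\bxi}{\mathbf{\Xi}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\aIGW}{\underline{\mathsf{IGW}}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\hS}{\widehat{\mathsf{S}}_m}
\newcommand{\W}{\mathsf{W}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\rank}{rank}

\title[Slice Complexity of Sliced IGW Distances]{Slice Complexity of Sliced Inner Product Gromov--Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sliced inner product Gromov--Wasserstein (IGW) distance between distributions on $\RR^{d_x}$ and $\RR^{d_y}$, $d_x\le d_y$, is estimated by drawing $m$ random directions and fitting an orthogonal alignment, with order $d_xd_y$ parameters, to these same directions. We ask how many slices are needed before the alignment stops overfitting. For a fixed accuracy on the natural scale of the distance, and assuming only second moments, the answer is of order $d_y$ regardless of $d_x$; the existing guarantee requires $d_xd_y^5$. The worst-case error has exact order $\min\{1,\sqrt{d_y/m}\}$ when $d_x\le d_y/\log d_y$, and this order up to the square root of a logarithm in general. The proof rests on a new transport inequality for data-dependent linear images of a Gaussian sample. We also find the exact number of slices needed to separate distributions with analytic characteristic functions almost surely.
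\end{abstract}

\maketitle

\section{Introduction}

Gromov--Wasserstein (GW) distances compare distributions on different spaces through their internal geometry \cite{memoli}. They are expensive to compute, and a standard way to cut the cost of a transport problem is to average it over one-dimensional projections, or \emph{slices}. Gong, Rioux, and Goldfeld \cite{grg} recently carried out this program for the inner product cost. Their distance averages univariate problems that can be solved by sorting. Following \cite{vayer}, it then minimizes the average over an orthogonal alignment, so that the result does not depend on the choice of coordinates.

In practice the average is taken over $m$ random directions, and the cost of evaluating it grows linearly with $m$. For sliced Wasserstein distances, choosing $m$ is only a matter of variance. The alignment changes this. It is fitted to the very directions on which it is scored, so it can make two distributions look alike along those directions and nowhere else. How many slices does it take to prevent this overfitting? Counting parameters suggests the product of the two dimensions. We show that the larger of the two is enough.

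\subsection{Contributions}
Let $\mu\in\cP_2(\RR^{d_x})$ and $\nu\in\cP_2(\RR^{d_y})$, where $d_x\le d_y$ and $d_y\ge2$. The IGW distance and its sliced version \cite[Definition 4.1]{grg} are given by
\[
\begin{aligned}
\IGW(\mu,\nu)^2&\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\iint|\langle x,x'\rangle-\langle y,y'\rangle|^2\,d\pi(x,y)\,d\pi(x',y'),\\
\aIGW(\mu,\nu)^2&\coloneqq\min_{\bdelta\in\St(d_x,d_y)}\int\IGW\big((\theta\tp\bdelta)_\sharp\mu,(\theta\tp)_\sharp\nu\big)^2\,d\sigma_{d_y}(\theta).
\end{aligned}
\]
Here $\Pi(\mu,\nu)$ is the set of couplings, $\St(d_x,d_y)$ is the Stiefel manifold of $d_y\times d_x$ matrices with orthonormal columns, and $\sigma_{d_y}$ is the uniform distribution on the unit sphere. Projection shrinks the data, so $\aIGW$ is small in high dimension whatever $\mu$ and $\nu$ are. We therefore work with $\sS\coloneqq\sqrt{d_y(d_y+2)}\,\aIGW$. If the second moments of $\mu$ and $\nu$ sum to $1$, then $\sS^2$ lies in $[0,3]$, and both endpoints are attained in every dimension. Let $\hS$ be the Monte Carlo (MC) estimator of $\sS$ from $m$ independent uniform directions. Our main result is that
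\begin{equation}\label{eq:main}
\frac17\min\Big\{1,\sqrt{\frac{d_y}{m}}\Big\}\le\sup_{\mu,\nu}\EE\big|\hS^2-\sS^2\big|\lesssim\min\Big\{1,\sqrt{\frac{d_y+d_xL}{m}}\Big\},\qquad L\coloneqq\log\Big(1+\min\Big\{\frac m{d_y},d_y\Big\}\Big),
\end{equation}
where the supremum is over pairs normalized in this way. Thus order $d_y$ slices are necessary and sufficient for any small fixed error. The two sides of \eqref{eq:main} match for all $m$ when $d_x\le d_y/\log d_y$.

The upper bound comes from a transport inequality for Gaussian samples in which a trace takes the place of the number of fitted columns (Theorem~\ref{thm:transport}). It controls all alignments at once, and so also applies to the output of a local solver. The parameter count turns out to govern a finer question. The estimator is almost surely positive for every IGW-distinct pair with analytic characteristic functions if and only if $m$ exceeds the dimension of $\St(d_x,d_y)$ (Theorem~\ref{thm:separation}).

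\subsection{Related Literature}
The MC error of $\aIGW$ was first bounded in \cite[Proposition 4.8]{grg}, and we know of no later improvement. In the normalization of \eqref{eq:main}, that bound has order $d_y^2\sqrt{d_xd_y\log(m)/m}$, which beats the trivial estimate only when $m\gtrsim d_xd_y^5$. The factor $d_y^2$ comes from bounding the integrand by its supremum, and $d_xd_y$ from covering the Stiefel manifold. For sliced distances without an alignment, see \cite{nadjahi,nietert} for the MC error, \cite{rowland} for orthogonal sampling, and \cite{dym} for separation by finitely many slices.

The closest antecedents of our transport inequality come from projection pursuit, which asks how far from Gaussian a data-dependent projection of a Gaussian sample can be \cite{diaconis,bickel}. For $m$ points in $\RR^d$ with $m/d\to\alpha$, and projections of fixed rank $k$, Montanari and Zhou \cite{montanari} show that every limiting empirical law is within $2$-Wasserstein distance $O(\sqrt{k/\alpha})$ of the Gaussian. They pass through relative entropy, as we do, and also allow labels that depend on a fixed number of coordinates. Non-asymptotic bounds for $k=1$ appear in \cite{bartl}. In our setting $k$ may equal $d$, the whole vector is observed next to its image, and the factor $\sqrt k$ must be replaced by a quantity that adapts to the spectrum of the data. The vector contraction inequality \cite{maurer} is adaptive, but can still lose a factor $\sqrt k$; see Remark~\ref{rem:transport}.

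Bounding selection bias by the information that a choice carries about the sample is due to \cite{russo,xu}, with a multiscale version in \cite{asadi}. Transporting one group of coordinates at a time is how Talagrand \cite{talagrand} proved his inequality. That lower tails of nonnegative empirical averages can behave better than upper tails is well known for quadratic forms \cite{oliveira}. The sufficiency part of Theorem~\ref{thm:separation} uses the dimension count behind \cite{sontag} and the finite witness theorem of \cite{amir}.

\section{Background and Preliminaries}

We follow the notation of \cite{grg}. The Euclidean and operator norms are $\|\cdot\|$ and $\|\cdot\|_\op$, and $\|z\|_{\bR}\coloneqq(z\tp\bR z)^{1/2}$ for a positive semidefinite (PSD) matrix $\bR$. The class $\cP_2(\RR^d)$ consists of the laws with finite second moment. For $\mu$ in this class, $\bR_\mu\coloneqq\int xx\tp d\mu$ and $M_2(\mu)\coloneqq\Tr\bR_\mu$. The pushforward of $\mu$ under $x\mapsto u\tp x$ is $(u\tp)_\sharp\mu$. We write $\gamma_d$ for the standard Gaussian law on $\RR^d$ and $\cL(\cdot)$ for the law of a random element. The symbol $\lesssim$ hides universal constants only.

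\subsection{The Sliced Objective and its Estimator}
For $z=(u,v)\in\RR^{d_x}\times\RR^{d_y}$, set $f(z)\coloneqq\IGW((u\tp)_\sharp\mu,(v\tp)_\sharp\nu)^2$. Let $\kappa\coloneqq d_y(d_y+2)$ and $M\coloneqq M_2(\mu)+M_2(\nu)$, and assume $M>0$. Given independent $\Theta_1,\dots,\Theta_m\sim\sigma_{d_y}$, define for $\bdelta\in\RR^{d_y\times d_x}$
\[
F(\bdelta)\coloneqq\kappa\int f(\bdelta\tp\theta,\theta)\,d\sigma_{d_y}(\theta),\qquad F_m(\bdelta)\coloneqq\frac\kappa m\sum_{j=1}^mf(\bdelta\tp\Theta_j,\Theta_j).
\]
Then $\sS^2$ and $\hS^2$ are the minima of $F$ and $F_m$ over $\St(d_x,d_y)$. By \cite[Theorem 3.1]{grg}, univariate laws $\alpha,\beta\in\cP_2(\RR)$ satisfy
\begin{equation}\label{eq:univariate}
\IGW(\alpha,\beta)^2=M_2(\alpha)^2+M_2(\beta)^2-2\max_{\pi\in\Pi(\alpha,\beta)}\Big(\int xy\,d\pi\Big)^2.
\end{equation}
By the Cauchy--Schwarz inequality and its equality case, this is at least $(M_2(\alpha)-M_2(\beta))^2$, and it vanishes exactly when $\alpha$ and $\beta$ agree up to reflection. The remaining properties that we need are proved in Appendix~\ref{app:cost}.

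\begin{lemma}[Slice cost]\label{lem:cost}
Let $\bR=\diag(\bR_\mu,\bR_\nu)$, so that $\Tr\bR=M$, and let $h\sim\gamma_{d_y}$.
\begin{enumerate}[(i),leftmargin=*]
\item For all $z$ and $t\in\RR$, we have $f(tz)=t^4f(z)$ and $f(z)\le\|z\|_\bR^4$.
\item For all $z,z'$, the difference $\sqrt{f(z')}-\sqrt{f(z)}$ is at most $(\|z\|_\bR+\|z'\|_\bR)\|z-z'\|_\bR$, and also at most $3\|z'\|_\bR\|z-z'\|_\bR$.
\item Let $Z=(\bdelta\tp h,h)$ and $M_\bdelta=\Tr(\bdelta\bR_\mu\bdelta\tp+\bR_\nu)$. Then $F(\bdelta)=\EE f(Z)$, and for $n\in\mathbb N$ and $t>0$,
\[
\EE\|Z\|_\bR^{2n}\le(2n-1)!!\,M_\bdelta^n,\qquad\PP\big(\|Z\|^2_\bR>t^2M_\bdelta\big)\le\sqrt2\,e^{-t^2/4}.
\]
\item On $\St(d_x,d_y)$, we have $M_\bdelta=M$ and $(M_2(\mu)-M_2(\nu))^2\le F\le3M^2$. Moreover, $\EE\hS^2\le\sS^2$.
\end{enumerate}
\end{lemma}

\subsection{Entropy and Transport}
Let $\W_{2,\bR}(\alpha,\beta)^2\coloneqq\min_{\pi\in\Pi(\alpha,\beta)}\int\|z-z'\|_\bR^2\,d\pi$, with $\W_2\coloneqq\W_{2,\bI}$, and let $\KL$ denote relative entropy. Talagrand's inequality \cite{talagrand} states that
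\begin{equation}\label{eq:talagrand}
\W_2(\rho,\gamma_d)^2\le2\,\KL(\rho\|\gamma_d)\quad\text{for every law $\rho$ on $\RR^d$.}
\end{equation}
We use freely the chain rule and convexity of $\KL$, its superadditivity relative to a product measure, the gluing lemma, and the fact that optimal couplings can be selected measurably in a parameter \cite[Chapter 1 and Corollary 5.22]{villani}. We also use the volumetric bound: a ball of radius $r$ in an $n$-dimensional normed space has an $\epsilon$-net of at most $(1+2r/\epsilon)^n$ points.

\section{A Transport Inequality for Data-Dependent Alignments}

By homogeneity, the slices may be replaced by Gaussian vectors $g_1,\dots,g_m$. An alignment $\bdelta$ then enters $F_m$ through the pairs $(\bdelta\tp g_j,g_j)$, and enters $F$ through $(\bdelta\tp h,h)$ for a fresh Gaussian vector $h$. The next result compares the two, however $\bdelta$ was chosen from the sample.

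\begin{theorem}[Transport inequality]\label{thm:transport}
Let $1\le k\le d\le m$ and $G=(g_1,\dots,g_m)\sim\gamma_d^{\otimes m}$. Let $\bdelta\in\RR^{d\times k}$ be a measurable function of $G$ with $\|\bdelta\|_\op\le1$, and let $\cE$ be an event determined by $G$ with $\PP(\cE)\ge e^{-s}$, $s\ge0$. Take $J$ uniform on $\{1,\dots,m\}$ and $h\sim\gamma_d$, with $G,J,h$ independent. Then, for every deterministic PSD matrix $\bR\in\RR^{(k+d)\times(k+d)}$,
\[
\W_{2,\bR}\Big(\cL\big(\bdelta\tp g_J,g_J\,\big|\,\cE\big),\ \cL\big(\bdelta\tp h,h\,\big|\,\cE\big)\Big)^2\lesssim\Tr(\bR)\,\frac{d+k\log(1+m/d)+s}{m}.
\]
\end{theorem}

Both laws are averaged over the sample; conditioning on $\cE$ is what later yields high-probability bounds. Discretizing $\bdelta$ and applying \eqref{eq:talagrand} once would give $k\|\bR\|_\op$ in place of $\Tr\bR$, which is the parameter count again. The proof, given in Section~\ref{proof:transport}, instead replaces $g_J$ by $h$ gradually along an increasing family of data-dependent subspaces. At a subspace of dimension $q$, the part of the vector that has already been replaced is determined by the single vector $h$. That step therefore only needs the action of $\bdelta\tp$ on $q+1$ vectors, and it barely moves the coordinates that $\bR$ weights most heavily.

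\begin{remark}[Comparison with known bounds]\label{rem:transport}
Taking $\bR=\diag(\bI_k,\mathbf 0)$ and $s=0$, with $k$ fixed, $d\to\infty$, and $m/d\to\alpha>1$, gives the radius $O(\sqrt{k/\alpha})$ of \cite{montanari}. In general, if $\phi$ is $1$-Lipschitz for $\|\cdot\|_\bR$, choosing $\bdelta$ to be a maximizer gives
\[
\EE\sup_{\|\bdelta\|_\op\le1}\Big\{\frac1m\sum_{j=1}^m\phi(\bdelta\tp g_j,g_j)-\EE_h\phi(\bdelta\tp h,h)\Big\}\lesssim\sqrt{\Tr\bR}\,\sqrt{\frac{d+k\log(1+m/d)}m}.
\]
For $\bR=\diag(\bR_1,\bR_2)$, vector contraction \cite{maurer} gives $\Tr(\bR_1^{1/2})\sqrt{d/m}$, and $\Tr(\bR_1^{1/2})$ can be as large as $\sqrt{k\Tr\bR_1}$.
\end{remark}

\section{Slice Complexity of Sliced IGW}

We now apply Theorem~\ref{thm:transport} to the estimator $\hS$, show that the resulting dependence on $d_y$ is unavoidable, and then turn to exact separation.

\subsection{Monte Carlo Error}
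With $L$ as in \eqref{eq:main}, set
\[
\eta_s\coloneqq\sqrt{\frac{d_y+d_xL+s}{m}},\qquad s\ge0.
\]
No alignment can score much better on the sampled slices than it does on the sphere.

\begin{theorem}[Uniform one-sided bound]\label{thm:uniform}
There is a universal constant $C$ such that, for all $\mu\in\cP_2(\RR^{d_x})$, $\nu\in\cP_2(\RR^{d_y})$, $m\ge1$, and $s\ge0$, with probability at least $1-e^{-s}$,
\[
F(\bdelta)\le F_m(\bdelta)+CM^2\eta_s\quad\text{for every }\bdelta\in\St(d_x,d_y).
\]
\end{theorem}

This is proved in Section~\ref{proof:uniform}. Because $\hS^2$ is biased downward, the one-sided bound already controls the absolute error; see Section~\ref{proof:MC}.

\begin{theorem}[MC error]\label{thm:MC}
Fix $\mu\in\cP_2(\RR^{d_x})$ and $\nu\in\cP_2(\RR^{d_y})$.
\begin{enumerate}[(i),leftmargin=*]
\item We have $\EE|\hS^2-\sS^2|\lesssim M^2\min\{1,\eta_0\}$.
\item Every random $\widehat\bdelta\in\St(d_x,d_y)$ satisfies $\EE F(\widehat\bdelta)-\sS^2\lesssim M^2\eta_0+\EE[F_m(\widehat\bdelta)-\hS^2]$.
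\item If $m\ge2d_y$, then $\EE|\hS-\sS|\lesssim M\sqrt{d_y/m}\,\log(m/d_y)$.
\end{enumerate}
\end{theorem}

By (i), a constant multiple of $\epsilon^{-2}(d_y+d_x\log(1/\epsilon))$ slices gives error at most $\epsilon M^2$, for $\epsilon\le1/2$. By (ii), the fitted alignment is then nearly optimal for the population objective, up to the optimization error. Item (iii) concerns the distance itself, for which taking square roots in (i), as in \cite[Section 4.2]{grg}, would only give the exponent $1/4$ in $m$.

\begin{remark}[Other sliced distances]
The proof of Theorem~\ref{thm:uniform} uses only the homogeneity, growth, and Lipschitz properties of $f$. For the rotation-invariant sliced Wasserstein distance of \cite{vayer}, the cost $\W_2((u\tp)_\sharp\mu,(v\tp)_\sharp\nu)^2$ is $2$-homogeneous and its square root is $\sqrt2$-Lipschitz for $\|\cdot\|_\bR$. The same proof therefore applies with $\kappa=d_y$ and with $M$ in place of $M^2$.
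\end{remark}

\subsection{Lower Bounds}
For a fixed $\bdelta\in\St(d_x,d_y)$, the variance of $F_m(\bdelta)$ is at most $105M^4/m$ in every dimension, by Lemma~\ref{lem:cost}(i),(iii) and $\kappa^2\le\EE\|h\|^8$. The dimension in Theorem~\ref{thm:MC} is thus the price of fitting the alignment. This price must be paid even when only one column of $\bdelta$ matters.

\begin{theorem}[Overfitting bias]\label{thm:lower}
Let $\mu=\delta_{e_1}$ and $\nu=\delta_0$, so that $M=1$. Then $\sS^2=3$ and, for every $m\ge1$,
\[
\sS^2-\EE\hS^2\ge\frac17\min\Big\{1,\sqrt{\frac{d_y}m}\Big\}.
\]
\end{theorem}

The proof, in Section~\ref{proof:lower}, builds an overfitting alignment from majority votes. Together with Theorem~\ref{thm:MC}(i), it yields \eqref{eq:main}. In particular, worst-case error $\epsilon M^2$ with $\epsilon<1/7$ requires $m\ge d_y/(49\epsilon^2)$.

\begin{remark}[One-sidedness and randomness]
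For this pair, choosing $\bdelta e_1=\Theta_1$ gives $F_m(\bdelta)\ge\kappa/m$, while $F(\bdelta)=3$. Hence any argument that bounds $\sup|F_m-F|$ needs $m\gtrsim d_y^2$, even if $d_x=1$. The same is true of any deterministic set of directions $\theta_1,\dots,\theta_m$ meant to serve all pairs, since for $\mu=\delta_0$ and $\nu=\delta_{\theta_1}$ the estimate of $\sS^2=3$ is at least $\kappa/m$.
\end{remark}

With fewer than $d_y$ slices, overfitting is not confined to special pairs or to independent sampling.

\begin{proposition}[Collapse]\label{prop:collapse}
Let $\mu\in\cP_2(\RR^{d_x})$ and $m\le d_y-\rank\bR_\mu$. For any $m$ directions and any $\bT\in\RR^{d_y\times d_x}$ with $\|\bT\|_\op\le1$, we have $\hS(\mu,\bT_\sharp\mu)=0$.
\end{proposition}

See Section~\ref{proof:collapse} for the proof. The values $d_x=384$, $d_y=768$, $m=200$ from the heterogeneous clustering experiment in \cite[Section 5.3 and Appendix E.4]{grg} lie in this range. With them, the exact minimum cannot distinguish any $\mu$ from the point mass at the origin. That experiment runs a local solver for a limited number of iterations, so the proposition does not determine the values reported there.

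\subsection{Exact Separation}
For distributions on the same space with analytic characteristic functions, such as compactly supported ones, $\aIGW$ vanishes only if $\IGW$ does \cite[Proposition 4.4]{grg}. We determine how many slices the estimator needs to inherit this property.

\begin{theorem}[Separation threshold]\label{thm:separation}
Let $p\coloneqq\dim\St(d_x,d_y)=d_xd_y-d_x(d_x+1)/2$.
\begin{enumerate}[(i),leftmargin=*]
\item If $m\ge p+1$, and $\mu,\nu$ have real-analytic characteristic functions and satisfy $\IGW(\mu,\nu)>0$, then $\hS>0$ almost surely.
\item If $m\le p$, then for every $\epsilon>0$ there are nondegenerate centered Gaussians $\mu,\nu$ with $\IGW(\mu,\nu)>0$ and $\sS>0$ for which $\PP(\hS=0)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{proof:separation}. By (ii), an estimate with small \emph{relative} error for all pairs needs more than $p$ slices. When $d_x=d_y=d$, additive accuracy thus costs order $d$ slices, whereas separation costs exactly $\binom d2+1$.

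\section{Proofs of Main Results}

When Theorem~\ref{thm:transport} is applied below, and in Sections~\ref{proof:uniform}--\ref{proof:separation} generally, we write $k=d_x$ and $d=d_y$, take $\bR=\diag(\bR_\mu,\bR_\nu)$, and realize the directions as $\Theta_j=g_j/\|g_j\|$. The norms $\|g_j\|$ are independent of the directions, and $\EE\|g_j\|^4=\kappa$.

\subsection{Proof of Theorem~\ref{thm:transport}}\label{proof:transport}
We first treat a randomly perturbed alignment. Let $\bxi\in\RR^{d\times k}$ have independent standard Gaussian entries and be independent of $(G,J,h)$. For $\delta\in(0,1]$, put
\[
\tdelta\coloneqq\bdelta+\delta d^{-1/2}\bxi,\qquad\QQ\coloneqq\PP\big(\,\cdot\,\big|\,\cE\cap\{\|\bxi\|_\op\le4\sqrt d\}\big).
\]
Since $\EE\|\bxi\|_\op\le\sqrt d+\sqrt k$ \cite[Theorem 7.3.1]{vershynin}, Markov's inequality gives $\PP(\|\bxi\|_\op\le4\sqrt d)\ge1/2$. Hence $\QQ\le2e^s\PP$. Under $\QQ$, the variables $G,\bxi,J,h$ are still independent, $G$ has law $\cL(G|\cE)$, the laws of $J$ and $h$ are unchanged, and $\|\tdelta-\bdelta\|_\op\le4\delta$.

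\begin{lemma}[Perturbed alignment]\label{lem:perturbed}
In this setting,
\[
\W_{2,\bR}\big(\cL_\QQ(\tdelta\tp g_J,g_J),\cL_\QQ(\tdelta\tp h,h)\big)^2\lesssim\Tr(\bR)\,\varepsilon^2,\qquad\varepsilon^2\coloneqq\frac{d+k\log(1+\delta^{-2})+s}m.
\]
\end{lemma}

\begin{proof}
Laws and expectations are taken under $\QQ$ unless marked otherwise.

\textbf{Step 1: Reduction to dyadic blocks.}
Write $\bR=\mathbf U\tp\diag(\lambda_1,\dots,\lambda_{k+d})\mathbf U$ with $\mathbf U$ orthogonal and $\lambda_1\ge\lambda_2\ge\cdots$. Let $\bA$ be the matrix of the map $x\mapsto\mathbf U(\tdelta\tp x,x)$, so that $\|\bA\|_\op\le6$ almost surely under $\QQ$. For $a\ge0$ with $2^a\le k+d$, let $I_a=\{i\le k+d:2^a\le i<2^{a+1}\}$, and let $\bA_a$ consist of the rows of $\bA$ indexed by $I_a$. Monotonicity of the $\lambda_i$ gives $\sum_a2^a\lambda_{2^a}\le2\Tr\bR$. It therefore suffices to find one coupling $(Z,Z')$ of $\cL(\bA g_J)$ and $\cL(\bA h)$ such that
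\begin{equation}\label{eq:blocks}
\EE\|(Z-Z')_{I_a}\|^2\lesssim2^a\varepsilon^2\quad\text{for every }a.
\end{equation}

\textbf{Step 2: An increasing family of subspaces.}
For each $a$ and each integer $\ell\ge0$, fix a $2^{-\ell}$-net, in operator norm, of the ball of radius $6$ in $\RR^{|I_a|\times d}$, with at most $2^{(\ell+4)2^ad}$ points. Let $\bA_{a,\ell}$ be the net point nearest to $\bA_a$, with ties broken by a fixed order. Put $n=\lceil\log_2d\rceil$, $V_{-1}=\{0\}$, and $V_n=\RR^d$. For $0\le b<n$, let $V_b$ be the span of the rows of all $\bA_{a,\ell}$ with $a+\ell\le b$. We have
\[
\sum_{a+\ell\le b}2^a\le\sum_{\ell\ge0}2^{b-\ell+1}=4\cdot2^b,\qquad\sum_{a+\ell\le b}(\ell+4)2^a\le\sum_{\ell\ge0}(\ell+4)2^{b-\ell+1}=20\cdot2^b.
\]
So, for $0\le b\le n$, the dimension of $V_b$ is at most $4\cdot2^b$, and the pair $(V_{b-1},V_b)$ ranges over a deterministic finite set $\mathcal V_b$ with $\log_2|\mathcal V_b|\le20\cdot2^bd$. Moreover,
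\begin{equation}\label{eq:triangular}
\|\bA_a\xi\|\le6\min\{1,2^{a-b}\}\|\xi\|\quad\text{for all }\xi\perp V_{b-1}.
\end{equation}
This is clear if $a\ge b$. If $a<b$, then $\bA_{a,b-1-a}\,\xi=0$, and so $\|\bA_a\xi\|\le2^{a+1-b}\|\xi\|$.

Let $\bP_b$ be the orthogonal projection onto $V_b$, and define the hybrid vectors
\[
Z_b\coloneqq\bA\big(\bP_bg_J+(\bI-\bP_b)h\big),\qquad-1\le b\le n.
\]
They interpolate between $Z_{-1}=\bA h$ and $Z_n=\bA g_J$.

\textbf{Step 3: The information used at one level.}
Fix $0\le b\le n$. For $v=(V',V)\in\mathcal V_b$, let $\bO(v,h)$ be the matrix whose columns are the orthonormal basis of $V+\RR h$ obtained by applying the Gram--Schmidt procedure to a fixed basis of $V$ followed by $h$. Almost surely it has $q(v)=\min\{\dim V+1,d\}\le5\cdot2^b$ columns. Set
\[
\hat v\coloneqq(V_{b-1},V_b),\qquad T\coloneqq\big(h,\ \hat v,\ \tdelta\tp\bO(\hat v,h)\big).
\]
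The variable $T$ determines the restriction of $\bA$ to $V_b+\RR h$. We claim that
\begin{equation}\label{eq:information}
\EE\,\KL\big(\cL(g_J|T)\,\big\|\,\gamma_d\big)\lesssim2^b\varepsilon^2.
\end{equation}

Consider first a deterministic $v\in\mathcal V_b$, and write $q=q(v)$. Under $\PP$ and given $(G,h)$, the matrix $\tdelta\tp\bO(v,h)$ is a Gaussian vector in $\RR^{kq}$ with covariance $(\delta^2/d)\bI$. Its mean $w$ satisfies $\|w\|^2\le q$. By the Cauchy--Schwarz inequality,
\[
\frac{\|y\|^2}{1+\delta^2}\le\frac{\|y-w\|^2}{\delta^2}+\|w\|^2\quad\text{for all }y\in\RR^{kq}.
\]
The density of this Gaussian vector relative to $\rho_v\coloneqq\cN(0,(1+\delta^2)d^{-1}\bI_{kq})$ is therefore at most $(1+\delta^{-2})^{kq/2}e^{qd/2}$ everywhere.

Let $\rho$ be the law of $(h,v,y)$ when $h\sim\gamma_d$, $v$ is uniform on $\mathcal V_b$ and independent of $h$, and $y\sim\rho_v$ given $(h,v)$. For measurable $\psi\ge0$, we bound the term $v=\hat v$ by the sum over all $v$ and obtain
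\[
\EE_\QQ\psi(G,T)\le2e^s\sum_{v\in\mathcal V_b}\EE_\PP\,\psi\big(G,h,v,\tdelta\tp\bO(v,h)\big)\le e^K\int\psi\,d(\gamma_d^{\otimes m}\otimes\rho),
\]
where
\[
K=s+\log2+\log|\mathcal V_b|+\tfrac52\,2^b\big(k\log(1+\delta^{-2})+d\big)\lesssim2^bm\varepsilon^2.
\]
Thus $\KL(\cL(G,T)\|\gamma_d^{\otimes m}\otimes\rho)\le K$. Applying the chain rule, superadditivity, and convexity in turn, and using that $J$ is independent of $(G,T)$, we get
\[
K\ge\EE\,\KL\big(\cL(G|T)\|\gamma_d^{\otimes m}\big)\ge\sum_{j=1}^m\EE\,\KL\big(\cL(g_j|T)\|\gamma_d\big)\ge m\,\EE\,\KL\big(\cL(g_J|T)\|\gamma_d\big).
\]
This proves \eqref{eq:information}.

\textbf{Step 4: Coupling consecutive hybrids.}
Let $x=\bP_{b-1}g_J$ and $y=(\bP_b-\bP_{b-1})g_J$. Let $\gamma^T$ be the standard Gaussian law on $V_b\cap V_{b-1}^\perp$, a subspace determined by $T$. The chain rule and \eqref{eq:information} give $\EE\,\KL(\cL(y|T,x)\|\gamma^T)\lesssim2^b\varepsilon^2$. Apply \eqref{eq:talagrand} conditionally on $(T,x)$. On an extension of the probability space, this yields a vector $y'$ with
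\begin{equation}\label{eq:step}
\cL(y'|T,x)=\gamma^T,\qquad\EE\|y-y'\|^2\lesssim2^b\varepsilon^2.
\end{equation}

We check that $\widetilde Z\coloneqq\bA(x+y'+(\bI-\bP_b)h)$ has the law of $Z_{b-1}$. The argument of $\bA$ lies in $V_b+\RR h$, so $\widetilde Z$ is a function of $(T,x,y')$ alone. By \eqref{eq:step}, this triple has the same law as $(T,x,(\bP_b-\bP_{b-1})h')$, where $h'\sim\gamma_d$ is independent of everything else. Consequently $\widetilde Z$ has the same law as
\[
\bA\big(\bP_{b-1}g_J+(\bP_b-\bP_{b-1})h'+(\bI-\bP_b)h\big).
\]
Given $(G,\bxi,J)$, the matrix $\bA$ and the projections are fixed, and the last two terms add up to a standard Gaussian vector on $V_{b-1}^\perp$. Hence this is the law of $Z_{b-1}$.

Now $Z_b-\widetilde Z=\bA(y-y')$ with $y-y'\perp V_{b-1}$. By \eqref{eq:triangular} and \eqref{eq:step}, for every $a$,
\[
\big(\EE\|(Z_b-\widetilde Z)_{I_a}\|^2\big)^{1/2}\lesssim\min\{1,2^{a-b}\}\,2^{b/2}\varepsilon=2^{-|a-b|/2}\,2^{a/2}\varepsilon.
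\]
Finally, glue these couplings of $\cL(Z_b)$ and $\cL(Z_{b-1})$ for $b=0,\dots,n$. Minkowski's inequality and $\sum_b2^{-|a-b|/2}\lesssim1$ give \eqref{eq:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Take $\delta^2=d/m$, so that $\tdelta-\bdelta=m^{-1/2}\bxi$. Let $x$ be either $g_J$ or $h$. Under $\QQ$, the matrix $\bxi$ is independent of $x$, and its law is at most twice its law under $\PP$. Therefore
\[
\EE_\QQ\big\|(\tdelta\tp x,x)-(\bdelta\tp x,x)\big\|_\bR^2\le\frac{2\Tr\bR}m\,\EE_\QQ\|x\|^2.
\]
We have $\EE_\QQ\|h\|^2=d$. By Jensen's inequality,
\[
\exp\Big(\frac m4\EE_\QQ\|g_J\|^2\Big)\le e^s\,\EE_\PP\exp\Big(\frac14\sum_{j=1}^m\|g_j\|^2\Big)=e^s2^{md/2},
\]
so $\EE_\QQ\|g_J\|^2\le2d+4s$. The theorem follows from Lemma~\ref{lem:perturbed} and the triangle inequality for $\W_{2,\bR}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{proof:uniform}
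If $m<d$, then $\eta_s\ge1$ and the claim follows from $F\le3M^2$. Assume $m\ge d$. The function $\Gamma\coloneqq F-F_m$ is jointly continuous in the alignment and the directions. It therefore has a maximizer $\bdelta$ over $\St(k,d)$ that is a measurable function of the directions. We show that
\begin{equation}\label{eq:conditional}
\EE[\Gamma(\bdelta)|\cE]\le CM^2\eta_s
\end{equation}
for every event $\cE$ determined by the directions with $\PP(\cE)\ge e^{-s}$. This suffices, because the event $\{\Gamma(\bdelta)>CM^2\eta_s\}$ must then have probability less than $e^{-s}$.

Let $(Z,Z')$ be an optimal coupling of the two laws in Theorem~\ref{thm:transport}. The norms $\|g_j\|$ are independent of the directions, and hence of $\bdelta$ and $\cE$. Lemma~\ref{lem:cost}(i),(iii) thus gives
\begin{equation}\label{eq:representation}
\EE[F_m(\bdelta)|\cE]=\EE f(Z),\qquad\EE[F(\bdelta)|\cE]=\EE f(Z').
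\end{equation}
By Lemma~\ref{lem:cost}(i),(ii),
\[
f(Z')-f(Z)\le2\sqrt{f(Z')}\big(\sqrt{f(Z')}-\sqrt{f(Z)}\big)\le6\|Z'\|_\bR^3\|Z-Z'\|_\bR.
\]
The cubic factor involves only $Z'$, whose law is a mixture of Gaussians, and Lemma~\ref{lem:cost}(iii) gives $\EE\|Z'\|_\bR^6\le15M^3$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:transport} now yield
\[
\EE[\Gamma(\bdelta)|\cE]\lesssim M^2\sqrt{\frac{d+k\log(1+m/d)+s}m}.
\]
This is \eqref{eq:conditional} when $m\le d^2$.

For $m>d^2$, repeat the computation under $\QQ$ for the matrix $\tdelta$ with $\delta=d^{-6}$. The norms $\|g_j\|$ keep their law and remain independent of the directions and of $\bxi$. Also $\|\tdelta\|_\op\le5$, so that $M_{\tdelta}\le25M$. Using Lemma~\ref{lem:perturbed} in place of Theorem~\ref{thm:transport}, and $\log(1+d^{12})\le12L$, we obtain $\EE_\QQ\Gamma(\tdelta)\lesssim M^2\eta_s$.

It remains to remove the perturbation. Under $\QQ$ we have $\Gamma(\bdelta)\le\Gamma(\tdelta)+\Omega$, where
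\[
\Omega\coloneqq\sup\big\{|\Gamma(\bdelta_1)-\Gamma(\bdelta_2)|:\|\bdelta_1\|_\op,\|\bdelta_2\|_\op\le5,\ \|\bdelta_1-\bdelta_2\|_\op\le4\delta\big\}.
\]
By Lemma~\ref{lem:cost}(i),(ii), for each unit vector $\theta$ the map $\bdelta_1\mapsto f(\bdelta_1\tp\theta,\theta)$ is $500M^2$-Lipschitz in operator norm on the ball of radius $5$. By Hoeffding's inequality, the centered process $\Gamma$ has increments with sub-Gaussian norm
\[
\|\Gamma(\bdelta_1)-\Gamma(\bdelta_2)\|_{\psi_2}\lesssim\kappa M^2m^{-1/2}\|\bdelta_1-\bdelta_2\|_\op.
\]
Dudley's entropy bound for the modulus of continuity of such a process \cite[Theorem 2.2.4]{vdvw} and the volumetric bound give
\[
\|\Omega\|_{\psi_2}\lesssim\frac{\kappa M^2}{\sqrt m}\int_0^{4\delta}\sqrt{kd\log(15/\epsilon)}\,d\epsilon\lesssim\frac{M^2d^3\sqrt\delta}{\sqrt m}=\frac{M^2}{\sqrt m}.
\]
Since $\EE[\exp(\Omega^2/\|\Omega\|_{\psi_2}^2)|\cE]\le2e^s$, Jensen's inequality gives $\EE[\Omega|\cE]\lesssim M^2\sqrt{(1+s)/m}\le M^2\eta_s$. This proves \eqref{eq:conditional}.\qed

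\subsection{Proof of Theorem~\ref{thm:MC}}\label{proof:MC}
Let $D=\max_{\St(k,d)}(F-F_m)$. As $\eta_s\le\eta_0\sqrt{1+s}$, integrating the tail bound of Theorem~\ref{thm:uniform} gives $\EE D_+\lesssim M^2\eta_0$. Since $\EE\hS^2\le\sS^2$ and $\sS^2-\hS^2\le\min\{D,3M^2\}$,
\[
\EE|\hS^2-\sS^2|\le2\,\EE(\sS^2-\hS^2)_+\le2\min\{\EE D_+,3M^2\}.
\]
This proves (i). For (ii), take expectations in
\[
F(\widehat\bdelta)-\sS^2\le D+\big(F_m(\widehat\bdelta)-\hS^2\big)+\big(\hS^2-\sS^2\big).
\]

For (iii), let $\bdelta$ be a measurable minimizer of $F_m$. Let $\cE$ be an event determined by the directions with $\PP(\cE)\ge e^{-s}$, and let $(Z,Z')$ be the corresponding optimal coupling from Theorem~\ref{thm:transport}. Identity \eqref{eq:representation} holds for this $\bdelta$ as well, so $\EE f(Z)=\EE[\hS^2|\cE]$ and $\EE f(Z')\ge\sS^2$. By Lemma~\ref{lem:cost}(i),(ii), for any $t>0$,
\[
\sqrt{f(Z')}\le\sqrt{f(Z)}+3t\sqrt M\,\|Z-Z'\|_\bR+\|Z'\|_\bR^2\,\mathbf 1\{\|Z'\|^2_\bR>t^2M\}.
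\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cost}(iii), the last term has $L^2$ norm $\lesssim Me^{-t^2/16}$. Choose $t^2=8\log(m/d)$ and take $L^2$ norms to get
\[
\sS-\EE[\hS^2|\cE]^{1/2}\le C'M\sqrt{1+s}\,\sqrt{d/m}\,\log(m/d)
\]
with $C'$ universal. As before, the event that $\sS-\hS$ exceeds the right-hand side must have probability less than $e^{-s}$. Integrating in $s$ bounds $\EE(\sS-\hS)_+$. Finally, $\EE\hS\le\sS$ implies $\EE|\hS-\sS|\le2\,\EE(\sS-\hS)_+$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}
Here $f(\bdelta\tp\theta,\theta)=\langle\theta,\bdelta e_1\rangle^4$. Hence $F\equiv3$ on $\St(k,d)$, and $\bdelta e_1$ ranges over the unit sphere. If a unit vector $u$ depends only on the directions and on independent coin tosses, then
\begin{equation}\label{eq:test}
\EE\hS^2\le\frac\kappa m\sum_{j=1}^m\EE\langle\Theta_j,u\rangle^4=\frac1m\sum_{j=1}^m\EE\langle g_j,u\rangle^4.
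\end{equation}

Let $q=\lfloor d/2\rfloor\ge d/3$ and $\xi_j=d^{-1/2}\sum_{i>q}g_{ji}$. For $i\le q$, put $\epsilon_{ji}=\sgn(\xi_jg_{ji})$. These are independent uniform signs. They are functions of the directions, and they are independent of all the $\xi_j$ and $|g_{ji}|$. We take $u=d^{-1/2}(\zeta_1,\dots,\zeta_q,1,\dots,1)$, with the signs $\zeta_i$ chosen separately for each $i$ as follows. With probability $\tau$, set $\zeta_i=-\sgn(\sum_j\epsilon_{ji})$, breaking ties at random. Otherwise, let $\zeta_i$ be a fresh uniform sign. By symmetry in $j$,
\[
\EE[\zeta_i\epsilon_{ji}]=-\beta,\qquad\beta=\frac\tau m\,\EE\Big|\sum_{j=1}^m\epsilon_{j1}\Big|.
\]
The sum has second moment $m$ and fourth moment at most $3m^2$, so its first absolute moment is at least $\sqrt{m/3}$ by H\"older's inequality. Every $\beta\in[0,(3m)^{-1/2}]$ is therefore attainable. Put $b=\beta\sqrt{2/\pi}$ and $t=qb/\sqrt d$. Since $\frac13\sqrt{2/(3\pi)}>\frac17$, we can choose $\tau$ so that $t=\frac17\min\{1,\sqrt{d/m}\}$.

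Fix $j$. Then $\sgn(\xi_j)\langle g_j,u\rangle=|\xi_j|+Y$, where $Y=d^{-1/2}\sum_{i\le q}\zeta_i\epsilon_{ji}|g_{ji}|$ is independent of $\xi_j$. The variables $\zeta_i\epsilon_{ji}|g_{ji}|$, $i\le q$, are independent, and their first four moments are $-b$, $1$, $-2b$, and $3$. Writing $\omega=q/d\le1/2$ and expanding the powers,
\[
\EE Y=-t,\qquad\EE Y^2\le\omega+t^2,\qquad\EE Y^3\le0,
\]
\[
\EE Y^4\le\frac{3q^2+q(q-1)(6q-4)b^2+q^4b^4}{d^2}\le3\omega^2+6\omega t^2+t^4.
\]
Also $\xi_j\sim\cN(0,1-\omega)$, so $\EE|\xi_j|^3\ge\pi^{-1/2}\ge1/2$. It follows that
\[
\begin{aligned}
\EE\langle g_j,u\rangle^4&\le3(1-\omega)^2-2t+6(1-\omega)(\omega+t^2)+3\omega^2+6\omega t^2+t^4\\
&=3-2t+6t^2+t^4\le3-t,
\end{aligned}
\]
because $t\le1/7$. Substituting in \eqref{eq:test} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:collapse}}\label{proof:collapse}
The law $\mu$ is supported on the range of $\bR_\mu$. Any linear isometry from that subspace into $\RR^d$ extends to one from $\RR^k$, so we may assume $\rank\bR_\mu=k$. Let $\bP$ be the orthogonal projection onto the span of the directions $\theta_1,\dots,\theta_m$. Since $m\le d-k$, there is $\mathbf N\in\St(k,d)$ with $\bP\mathbf N=\mathbf 0$. Set
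\[
\bdelta=\bP\bT+\mathbf N(\bI_k-\bT\tp\bP\bT)^{1/2}.
\]
Then $\bdelta\tp\bdelta=\bI_k$ and $\theta_j\tp\bdelta=\theta_j\tp\bT$ for every $j$. Each pair of projected laws thus coincides.\qed

\subsection{Proof of Theorem~\ref{thm:separation}}\label{proof:separation}
\textbf{Item (i).} Let $\Phi_\mu,\Phi_\nu$ be the characteristic functions, and define
\[
\Psi(\bdelta,\xi)\coloneqq\big|\Phi_\mu(\bdelta\tp\xi)-\Phi_\nu(\xi)\big|^2\,\big|\Phi_\mu(-\bdelta\tp\xi)-\Phi_\nu(\xi)\big|^2.
\]
This function is real-analytic on $\St(k,d)\times\RR^d$. For fixed $\bdelta$, neither factor vanishes identically, since otherwise $(\pm\bdelta)_\sharp\mu=\nu$ and $\IGW(\mu,\nu)=0$. Hence $\Psi(\bdelta,\cdot)$ is not identically zero, and each of its zeros has finite order.

Suppose $\hS=0$. By the equality case in \eqref{eq:univariate}, some $\bdelta$ satisfies $\Psi(\bdelta,g_j)=0$ for all $j$. Since these zeros have finite order, there are multi-indices $\alpha_1,\dots,\alpha_m$ with
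\begin{equation}\label{eq:incidence}
\partial_\xi^{\alpha_j}\Psi(\bdelta,g_j)=0,\qquad\nabla_\xi\partial_\xi^{\alpha_j}\Psi(\bdelta,g_j)\ne0,\qquad j=1,\dots,m.
\end{equation}
For fixed multi-indices, the $m$ equations in \eqref{eq:incidence} have linearly independent differentials, because only the $j$-th involves $g_j$. Their solutions $(\bdelta,g_1,\dots,g_m)$ thus form a submanifold of $\St(k,d)\times\RR^{md}$ of dimension $p+md-m<md$. Its projection to $\RR^{md}$ is Lebesgue null. There are countably many choices of multi-indices, so $\PP(\hS=0)=0$.

\textbf{Item (ii).} Let $\bsigma=\diag(1,2,\dots,k)$ and $\bdelta_0=[\bI_k\ \mathbf 0]\tp$. Take $\mu=\cN(0,\bsigma)$ and $\nu_t=\cN(0,\bdelta_0\bsigma\bdelta_0\tp+t\bI_d)$ for $t>0$. Lemma~\ref{lem:cost}(iv) gives $\sS(\mu,\nu_t)\ge td>0$. The triangle inequality in $L^2(\pi\otimes\pi)$ gives $\IGW(\mu,\nu_t)\ge\|\bR_{\nu_t}\|_{\mathrm F}-\|\bR_\mu\|_{\mathrm F}>0$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Define
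\[
\Lambda:\St(k,d)\to\RR^m,\qquad\Lambda(\bdelta)=\big(\Theta_j\tp\bdelta\bsigma\bdelta\tp\Theta_j\big)_{j=1}^m.
\]
If $\Lambda(\bdelta_0)+t(1,\dots,1)$ lies in the image of $\Lambda$, then some alignment matches all $m$ projected variances, and so $\hS(\mu,\nu_t)=0$.

A tangent vector at $\bdelta_0$ is a skew-symmetric $k\times k$ block $\bA$ stacked on an arbitrary $(d-k)\times k$ block $\bB$. The differential of $\bdelta\mapsto\bdelta\bsigma\bdelta\tp$ sends it to
\[
\begin{pmatrix}\bA\bsigma-\bsigma\bA&\bsigma\bB\tp\\ \bB\bsigma&\mathbf 0\end{pmatrix}.
\]
This map is injective because the eigenvalues of $\bsigma$ are distinct and nonzero. Its image is therefore a $p$-dimensional space $\mathcal Q$ of quadratic forms. For $j\le p$, some nonzero form in $\mathcal Q$ vanishes at $\Theta_1,\dots,\Theta_{j-1}$, and almost surely it does not vanish at $\Theta_j$. The evaluations at $\Theta_1,\dots,\Theta_m$ are thus almost surely linearly independent on $\mathcal Q$.

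It follows that $\Lambda$ is almost surely a submersion at $\bdelta_0$, so its image contains a neighborhood of $\Lambda(\bdelta_0)$. Hence, almost surely, $\hS(\mu,\nu_t)=0$ for all sufficiently small $t$. By bounded convergence, $\PP(\hS(\mu,\nu_t)=0)\to1$ as $t\downarrow0$.\qed

\section{Conclusion and Future Directions}

The alignment in sliced IGW overfits the sampled directions, but much less than its number of parameters suggests. A number of slices proportional to the larger dimension is necessary and sufficient for a fixed additive accuracy, under second moments alone. The dimension of the Stiefel manifold is instead the threshold for exact separation.

Our bounds leave one gap. When $d_x$ is larger in order than $d_y/\log d_y$, the two sides of \eqref{eq:main} may differ by a factor of up to $\sqrt L$. It arises because Step 3 of Lemma~\ref{lem:perturbed} records the action of the alignment to high precision, and we do not know whether it can be removed. It is also open whether dependent random directions, such as unions of orthonormal bases, improve the rate once $m>d_y$. Finally, Theorem~\ref{thm:MC}(ii) isolates the optimization error but does not bound it, and doing so would give an end-to-end computational guarantee.

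\appendix

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
The two projected laws have second moments $\|u\|_{\bR_\mu}^2$ and $\|v\|_{\bR_\nu}^2$, which sum to $\|z\|_\bR^2$. Item (i) thus follows from \eqref{eq:univariate}.

For (ii), every coupling of the projected laws is the image of a coupling of $\mu$ and $\nu$ \cite[Lemma A.1]{grg}. Hence
\[
\sqrt{f(u,v)}=\inf_{\pi\in\Pi(\mu,\nu)}\big\|\langle u,X\rangle\langle u,X'\rangle-\langle v,Y\rangle\langle v,Y'\rangle\big\|_{L^2},
\]
where $(X,Y)$ and $(X',Y')$ are independent with law $\pi$. By independence,
\[
\big\|\langle u,X\rangle\langle u,X'\rangle-\langle u',X\rangle\langle u',X'\rangle\big\|_{L^2}\le\big(\|u\|_{\bR_\mu}+\|u'\|_{\bR_\mu}\big)\|u-u'\|_{\bR_\mu}.
\]
Adding the analogous bound for $v$ and applying the Cauchy--Schwarz inequality gives the first estimate. If $\|z-z'\|_\bR\le\|z'\|_\bR$, then $\|z\|_\bR\le2\|z'\|_\bR$ and the second estimate follows from the first. Otherwise, $\sqrt{f(z')}\le\|z'\|_\bR^2\le\|z'\|_\bR\|z-z'\|_\bR$.

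For (iii), $h/\|h\|$ is uniform and independent of $\|h\|$, and $\EE\|h\|^4=\kappa$. Homogeneity then gives $F(\bdelta)=\EE f(Z)$. The remaining bounds are trivial if $M_\bdelta=0$. Otherwise, $\|Z\|_\bR^2/M_\bdelta$ is a convex combination of squared standard Gaussian variables. Jensen's inequality gives the moment bounds and $\EE\exp(\|Z\|_\bR^2/(4M_\bdelta))\le\sqrt2$, from which the tail bound follows.

For (iv), $\bdelta\tp\bdelta=\bI$ implies $M_\bdelta=M$, so $F(\bdelta)\le\EE\|Z\|_\bR^4\le3M^2$. The lower bound noted after \eqref{eq:univariate} and Jensen's inequality give
\[
F(\bdelta)\ge\EE\big(\|\bdelta\tp h\|_{\bR_\mu}^2-\|h\|_{\bR_\nu}^2\big)^2\ge\big(M_2(\mu)-M_2(\nu)\big)^2.
\]
Finally, if $\bdelta^\star$ minimizes $F$, then $\EE\hS^2\le\EE F_m(\bdelta^\star)=\sS^2$.\qed

\end{document}
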